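# The limits of neutral-data comparisons in partition analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neutral-data comparisons calibrate a Bayes factor on imaginary data, so that vague priors can be used in testing. This article studies how far the method can be taken in the partition analysis of $p$ Gaussian means, each observed $n$ times with a common unknown variance. As in Spitzner (2011), priors are vague and all partitions have equal corrected prior probability.

Three limits are proved for scalar means. The default neutral data are consistent at the hypothesis of equal means if and only if $n\sqrt p/4^p\to\infty$. Neutral data generated by $m<p/2-1$ imaginary data sets need, at a fixed effect size, between $4^{p/m}$ and $9^{p/m}$ replicates, up to powers of $p$. When $n/p\to\infty$, neutral data that depend only on the number of cells have the sharp threshold $(4\log2)p$ for the squared standardized separation of the means.

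Coherent neutral data that depend on cell sizes escape these limits. An explicit choice makes the posterior concentrate on a true partition of $K$ cells above the threshold $\max\{8\log p,16\log K\}$, which no procedure can improve. This holds for means of dimension $\nu=o(\log p)$ when $\nu n/\log p\to\infty$, with $K$ and the cell sizes unknown and unrestricted.

**Keywords:** Bayesian hypothesis testing; neutral data; partition analysis; posterior consistency; exact recovery.

## 1 Introduction

The problem considered here is to decide which of $p$ means are equal. Every partition of $\{1,\dots,p\}$ defines a hypothesis, and these hypotheses have different dimensions, so their Bayes factors are sensitive to the scale of a vague prior. Spitzner (2011) removes that sensitivity with the neutral-data comparison

$$NDC_{jk}=BF_{jk}(\boldsymbol Y)\big/BF_{jk}(\tilde{\boldsymbol Y}_{jk}),\tag{1}$$

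where $\tilde{\boldsymbol Y}_{jk}$ is an imaginary data set judged to favor neither hypothesis $j$ nor hypothesis $k$. The neutral data may change from one comparison to the next, provided that the comparisons are coherent, meaning that they arise from one posterior distribution.

That article proves consistency for exponentially many independent hypotheses, and it applies the method to partition analysis in an example. It gives no consistency theory for partitions. Two questions follow. Does the good high-dimensional behavior carry over? And how elaborate must the neutral data be if it is to do so?

The default specification turns out to need exponentially many replicates. So does every specification based on one imaginary data set, although that is the simplest way to guarantee coherence. Neutral data that account for cell sizes, on the other hand, reach the information-theoretic limit, including its constant.

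### 1.1 Related literature

Calibration by imaginary or training data goes back to Spiegelhalter and Smith (1982) and Berger and Pericchi (1996). Spitzner (2014) develops a further calibration rule for (1). Priors on partitions are treated by Hartigan (1990), Crowley (1997), and Gopalan and Berry (1998). Equal prior weights on partitions are known to favor too many cells; see Casella, Moreno, and Girón (2014) and van den Bergh and Dablander (2022). Theorem 1 gives the exact size of this effect for the default neutral data.

Partition analysis is also exact recovery in a Gaussian mixture. In the present notation and in low dimension, the threshold $8\log p$ was found by Ndaoud (2022) for two symmetric clusters. Chen and Yang (2021) obtained it for $K\lesssim\log p/\log\log p$ clusters of equal size, and a recent preprint (arXiv:2612.33677) extends that range to $K\le c\log p$. Even, Giraud, and Verzelen (2024) allow many balanced clusters, and Stokell, Shah, and Tibshirani (2021) study the fusion of factor levels. Both determine the separation up to constants. These results concern point estimates. Theorem 4 gives a sharp constant for the full posterior distribution, for all $K$ and all cell sizes, with $K$ and the variance unknown.

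Several proof devices are borrowed. Theorem 1 uses the Gaussian linearization familiar from the critical Curie–Weiss model (Ellis and Newman, 1978), and a random quartic limit of the same type occurs in Gentz and Löwe (1999). Theorem 2 adapts the pigeonhole bound for distinct subset sums (Erdős, 1956). Theorem 4 combines fractional moments with a decomposition into connected components, as in polymer models (Kotecký and Preiss, 1986).

### 1.2 Objectives and outline

Section 2 sets out the model and illustrates the difficulty. Section 3 establishes the limits of three restricted specifications of neutral data. Section 4 constructs an optimal specification. Section 5 concludes, and all proofs are in the appendix.

## 2 Motivation

### 2.1 The model and asymptotic setup

In a balanced one-way layout with $n\ge2$ replicates of dimension $\nu$, the sufficient statistics are independent, with

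$$\boldsymbol Y_i\sim N(\boldsymbol\theta_i,n^{-1}\sigma^2\boldsymbol I)\quad(i=1,\dots,p),\qquad S\sim\sigma^2\chi^2_{\nu_2},$$

where $\nu_2=\nu p(n-1)$. Put $N=\nu pn$ and $\boldsymbol Z_i=\sqrt n\,\boldsymbol Y_i$. A partition $\mathcal A$, with $|\mathcal A|$ cells, is the hypothesis that $\boldsymbol\theta_i$ is constant on each cell. Write

$$W(B)=\sum_{i\in B}\|\boldsymbol Z_i-\bar{\boldsymbol Z}_B\|^2,\qquad W_{\mathcal A}=\sum_{B\in\mathcal A}W(B).$$

Suppose $\mathcal A'$ is obtained by splitting one cell of $\mathcal A$ in two. Formula (34) of Spitzner (2011), in the vague limit ($w=1$ and $\kappa=\lambda=0$ in that article's notation), reads

$$-2\log NDC_{\mathcal A\mathcal A'}=Q_{\mathcal A\mathcal A'}-\tilde Q_{\mathcal A\mathcal A'},\qquad Q_{\mathcal A\mathcal A'}=N\log\frac{S+W_{\mathcal A}}{S+W_{\mathcal A'}}.\tag{2}$$

Here $\tilde Q$ is $Q$ evaluated on the neutral data for that comparison. Every nonnegative value of $\tilde Q$ is produced by some imaginary data set. Coherence amounts to $\tilde Q_{\mathcal A\mathcal A'}=q(\mathcal A')-q(\mathcal A)$ for some function $q$.

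The corrected prior probabilities are the weights by which (1) is converted into posterior odds. They are taken equal throughout, as in that article's example, so that

$$P[\mathcal A\mid\boldsymbol Y]\propto e^{-q(\mathcal A)/2}(S+W_{\mathcal A})^{-N/2}.\tag{3}$$

Let $\mathcal A^*$ be the partition into groups of equal means. Let $\Theta(K,\Delta)$ contain the parameters for which $|\mathcal A^*|\le K$ and distinct means satisfy $\sqrt n\|\boldsymbol\theta_i-\boldsymbol\theta_j\|/\sigma\ge\Delta$. Limits are taken as $p\to\infty$, and all other quantities may depend on $p$ unless declared fixed. A specification is *consistent* on a class if the expectation of $P[\mathcal A^*\mid\boldsymbol Y]$ tends to one uniformly on that class.

### 2.2 A ceiling on the evidence

Since $Q\ge0$, every possible data set satisfies

$$NDC_{\mathcal A\mathcal A'}\le\exp(\tilde Q_{\mathcal A\mathcal A'}/2).\tag{4}$$

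A cell of size $a$ can be split in $2^{a-1}-1$ ways, so this ceiling matters even for moderate $p$.

Consider Analysis 2 of the tumor data in Spitzner (2011), which has thirteen oncologists, $N=156$, and $\nu_2=78$. Take $\kappa=0$. Splitting the oncologists into two cells leaves at least eleven constraints in place, so the default setting has

$$\tilde Q\le156\log\left\{1+\frac{\log78}{78+11\log78}\right\}<5.31.$$

There are $4095$ such splits. The posterior probability of no oncologist effect is therefore below $0.004$, whatever the measurements. The effect may well be real, but that analysis could not have supported its absence.

## 3 Restricted specifications of neutral data

Throughout this section $\nu=1$.

### 3.1 The default setting

The default assigns the value $\log\nu_2$ to every neutral $F$-statistic, which gives

$$q(\mathcal A)=-N\log\{1+(p-|\mathcal A|)(\log\nu_2)/\nu_2\}.\tag{5}$$

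**Theorem 1.** *Suppose all the means are equal, $q$ is given by (5), and $n\sqrt p/4^p\to c\in[0,\infty]$. If $0<c<\infty$, then $P[\mathcal A^*\mid\boldsymbol Y]$ converges in distribution to*

$$\left\{1+\frac1{\sqrt{8\pi c}}\int_{-\infty}^\infty\exp\left(\frac{Gx^2}{\sqrt2}-\frac{x^4}4\right)dx\right\}^{-1},\qquad G\sim N(0,1).$$

*It converges in probability to zero if $c=0$, and to one if $c=\infty$.*

The default can thus recognize equality among only about $\log_4n$ means.

### 3.2 A limited supply of imaginary data

One might hope to repair the default by choosing a better imaginary data set, or a few of them.

**Definition 1.** *Neutral data are* generated by $m$ data sets *if there are imaginary data sets $(\tilde{\boldsymbol Z}^{(j)},\tilde S^{(j)})$, $j=1,\dots,m$, with $\tilde S^{(j)}>0$, such that for every split $\tilde Q$ lies between the smallest and largest values of $Q$ on those data sets.*

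The definition allows each comparison to select its own member of the collection. It also allows arithmetic, geometric, or median averaging of the imaginary Bayes factors.

**Theorem 2.** *Suppose $1\le m<p/2-1$.*

(i) *For any neutral data generated by $m$ data sets, there is a split such that, for all observed data,*
$$NDC_{\mathcal A\mathcal A'}\le\exp\{8np^54^{-p/m}\}.$$
*Hence, if $n=o(p^{-5}4^{p/m})$, no such specification is consistent on $\Theta(p,\Delta)$, however large $\Delta$ is.*

(ii) *If $\min\{n,\Delta^2\}\ge p^49^{p/m}$, then some coherent neutral data generated by $m$ data sets are consistent on $\Theta(p,\Delta)$.*

At a fixed effect size, $\Delta^2$ is proportional to $n$. For $m=o(p/\log p)$, the logarithm of the required number of replicates is therefore of exact order $p/m$. If $n$ is polynomial in $p$, then on the order of $p/\log p$ imaginary data sets are necessary. The bound on $NDC$ in (i) does not involve the prior probabilities of the hypotheses.

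### 3.3 Neutral data indexed by degrees of freedom

Another repair keeps the form of the default, in which $q$ depends only on $|\mathcal A|$, and changes its magnitude. A change of magnitude is all that Spitzner (2011, Theorem 3) needs for independent hypotheses.

**Theorem 3.** *Suppose $n/p\to\infty$, and fix $\epsilon>0$.*

(i) *If $\Delta^2\le(4\log2-\epsilon)p$, then no $q$ that depends only on $|\mathcal A|$ is consistent, even on $\Theta(3,\Delta)$.*

(ii) *If $\Delta^2\ge(4\log2+\epsilon)p$, then $q(\mathcal A)=|\mathcal A|(2p\log2+3\log p)$ is consistent on $\Theta(p,\Delta)$.*

## 4 Optimal neutral data in high dimensions

Now allow $\nu=o(\log p)$, and set

$$\Lambda_k=\log(k+\sqrt p)+\nu\log\{(\log p)/\nu\}.$$

Suppose a split creates cells of sizes $a$ and $b$ and brings the number of cells to $k$. Choose its neutral data so that

$$\tilde Q=2\Lambda_k+4\log\binom{a+b}{a}.\tag{6}$$

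This specification is coherent, with

$$q(\mathcal A)=2\sum_{k\le|\mathcal A|}\Lambda_k-4\sum_{B\in\mathcal A}\log|B|!.$$

It uses no knowledge of $K$, $\Delta$, or $\sigma$.

**Theorem 4.** *Suppose $\nu=o(\log p)$ and $2\le K\le p$. Fix $0<\epsilon<1$, and put $\Delta_K^2=\max\{8\log p,16\log K\}$.*

(i) *If $\nu n/\log p\to\infty$ and $\Delta^2\ge(1+\epsilon)\Delta_K^2$, then (6) is consistent on $\Theta(K,\Delta)$.*

(ii) *If $\Delta^2\le(1-\epsilon)\Delta_K^2$, then for every estimator $\hat{\mathcal A}$ the infimum over $\Theta(K,\Delta)$ of the probability that $\hat{\mathcal A}=\mathcal A^*$ tends to zero. This holds even if $\sigma$ is known.*

Statement (ii) is an elementary benchmark. It shows that neither other neutral data nor other priors can improve the constant in (i). For $K\le\sqrt p$, the hardest task is to assign each mean to one of two large groups. For larger $K$, it is to tell a tied pair from two singletons. The single specification (6) is optimal in both regimes.

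The condition on $n$ is used only to integrate out $\sigma$. When $\sigma$ is known, the last factor of (3) becomes $\exp\{-W_{\mathcal A}/(2\sigma^2)\}$, and the proof gives (i) for every $n$.

## 5 Conclusions

In the regime of Theorem 4, vague priors and coherence together cost nothing at first order. What limits partition analysis is the form of the neutral data. With equal corrected prior probabilities, the neutral data must carry the whole adjustment for multiplicity, and neither a few imaginary data sets nor a count of degrees of freedom does this efficiently. An analyst may instead move the weights $e^{-q/2}$ into the prior on partitions. Specification (6) then becomes a product-partition weighting, with an extra factor for the number of cells.

The constants $4$ and $9$ in Theorem 2 do not match. For $m=1$, the gap is tied to a combinatorial question: how tightly can $p$ numbers be packed if disjoint subsets must have well-separated averages? The theorems concern balanced one-way layouts, and they make no claim about the cost of computing (3).

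## Appendix

Take $\sigma=1$ and write $\boldsymbol Z_i=\boldsymbol\mu_i+\boldsymbol\xi_i$, with $\boldsymbol\xi_i$ standard normal. Put $W_*=W_{\mathcal A^*}$. Uniform statements are proved along an arbitrary sequence of parameters, and a "likely" event is one whose probability tends to one.

For $U\sim\chi^2_d$ and $t\le1+1/p$,

$$E[e^{tU/2};\,U\le2p]\le e^2E[e^{(1-1/p)U/2}]=e^2p^{d/2}.\tag{7}$$

*Proof.* (Theorem 1) Note that $\nu_2/(4^p\sqrt p)\to c$. By passing to subsequences, it suffices to treat two cases.

If $\nu_2\le2^{p/2}$, then $c=0$ and each split has $\tilde Q\le2\log\nu_2\le p\log2$. By (4), the odds against $\mathcal A^*$ are at least $(2^{p-1}-1)2^{-p/2}\to\infty$.

Now suppose $\nu_2>2^{p/2}$, and put $U_{\mathcal A}=W_*-W_{\mathcal A}\sim\chi^2_{|\mathcal A|-1}$. Expansion of the logarithms gives, uniformly in $\mathcal A$,

$$q(\mathcal A)-q(\mathcal A^*)=(|\mathcal A|-1)\log\nu_2+o(1),\qquad N\log\frac{S+W_*}{S+W_{\mathcal A}}=U_{\mathcal A}+o_P(1).$$

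The odds against $\mathcal A^*$ are therefore

$$\{1+o_P(1)\}\sum_{k\ge2}\nu_2^{-(k-1)/2}T_k,\qquad T_k=\sum_{|\mathcal A|=k}e^{U_{\mathcal A}/2}.$$

If $c>0$, then eventually $\nu_2\ge4^p$. For $k\ge3$ there are at most $k^p\le3^{p(k-1)/2}$ partitions with $k$ cells. By (7), on the likely event $W_*\le2p$, these terms have total expectation at most $e^2\sum_{j\ge2}\{\sqrt p(\sqrt3/2)^p\}^j\to0$. All three conclusions will thus follow from

$$2^{1-p}p^{-1/4}T_2\ \Rightarrow\ (2\pi)^{-1/2}\int\exp(Gx^2/\sqrt2-x^4/4)\,dx.\tag{8}$$

Encode a split by a nonconstant vector of signs $s_i$, with average $\bar s$. Put $z_i=Z_i-\bar Z$ and $X=\sum s_iz_i$. Then $U_{\mathcal A}=X^2/\{p(1-\bar s^2)\}$. The fraction of sign vectors with $|\bar s|>p^{-1/3}$ is at most $2\exp(-p^{1/3}/2)$, so by (7) they contribute $o_P(1)$ to $2^{1-p}T_2$. Up to $o_P(1)$, that quantity therefore lies between $H(1)$ and $H(1+2p^{-2/3})$, where $H(\beta)$ is the average of $\exp\{\beta X^2/(2p)\}$ over all sign vectors.

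Let $\psi(y)=y^2/2-\log\cosh y$. The identity $e^{y^2/2}=E[e^{yG}]$ and a change of variable give

$$H(\beta)=\frac{p^{1/4}}{\sqrt{2\pi\beta}}\int\exp\left\{\frac{x^2}2\,\frac{\sum z_i^2-p/\beta}{\sqrt p}-\sum_i\psi(xz_ip^{-1/4})\right\}dx.$$

The two values of $(\sum z_i^2-p/\beta)/\sqrt p$ differ by $o(1)$ and converge in distribution to $\sqrt2G$. Since $\psi(y)=y^4/12+O(y^6)$, the last sum tends in probability to $x^4/4$, uniformly on compact sets.

Finally, $\psi(y)\ge c_0\min(y^2,y^4)$ for some $c_0>0$, and it is likely that $|z_i|\ge1$ for at least $p/4$ indices. The sum is then at least $(c_0/4)\min(x^2\sqrt p,x^4)$. The tails of the integral are therefore uniformly negligible, which proves (8). □

*Proof.* (Theorem 2) For (i), choose a set $E$ of $2m$ indices that contains the positions of a largest and a smallest entry of each $\tilde{\boldsymbol Z}^{(j)}$. Data sets with constant $\tilde{\boldsymbol Z}^{(j)}$ have $Q=0$ and can be ignored. Since $Q$ is invariant to location and scale, assume that each of the others has minimum $0$ and maximum $1$. Then $\tilde W^{(j)}(E)\ge1/2$.

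The remaining $h=p-2m$ indices have $J\ge2^h/p$ subsets of size $\lfloor h/2\rfloor$. Map each subset to its vector of sums, which lies in $[0,p/2]^m$. Divide each axis into $\lceil J^{1/m}\rceil-1\ge J^{1/m}/2$ equal intervals. There are fewer than $J$ boxes, so two subsets share a box. Removing their intersection leaves disjoint nonempty sets $A,B$ of equal size whose sums differ by at most $pJ^{-1/m}$ in every data set.

Let $\mathcal A$ consist of $E$, $A\cup B$, and singletons, and let $\mathcal A'$ separate $A$ from $B$. This split reduces each imaginary sum of squares by at most $p^2J^{-2/m}/2$. Hence

$$\tilde Q\le Np^2J^{-2/m}\le16np^54^{-p/m},$$

and (4) gives the stated bound. If $n=o(p^{-5}4^{p/m})$, then $P[\mathcal A\mid\boldsymbol Y]\le1/2+o(1)$ for all data, even when $\mathcal A$ is true.

For (ii), draw $m$ independent standard normal vectors in $\mathbb R^p$, and put $\eta=9^{-p/m}/(4e)$. For disjoint nonempty $A,B$, the average of $W(A\cup B)-W(A)-W(B)$ over these vectors is distributed as $\chi_m^2/m$. It falls below $\eta$ with probability at most $(e\eta)^{m/2}=2^{-m}3^{-p}$. There are fewer than $3^p$ pairs, and it is likely that all $m$ squared norms are at most $2p$. For large $p$, some realization therefore has all the averages at least $\eta$ and all the squared norms at most $2p$.

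Multiply that realization by $(20p/\eta)^{1/2}$, set $\tilde S^{(j)}=N$, and define

$$q(\mathcal A)=-\frac Nm\sum_j\log(N+\tilde W^{(j)}_{\mathcal A}).$$

All imaginary sums of squares are at most $R=40p^2/\eta=o(\min\{N,\Delta^2\})$. Thus $q$ has range at most $R$, and every split has $\tilde Q\ge20pN/(N+R)\ge10p$.

Work on the likely event that $\sum\xi_i^2\le2p$ and $N/2\le S\le2N$. At most $2^{pj}$ refinements of $\mathcal A^*$ have $j$ extra cells. Each has posterior odds at most $e^{2p-5pj}$ relative to $\mathcal A^*$, so their total over $j\ge1$ vanishes. Any other partition has $W_{\mathcal A}\ge(\Delta/\sqrt2-\sqrt{2p})^2\ge\Delta^2/4$. Its log odds are at most

$$R/2+2p-(N/2)\log\{1+\Delta^2/(8N)\}\le-c_1\min\{N,\Delta^2\}$$

for some $c_1>0$. There are at most $p^p$ partitions, so this total also vanishes. □

The next lemma reduces the remaining upper bounds to the case of known variance. Define

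$$\Omega(t)=\sum_{\mathcal A\ne\mathcal A^*}\exp\left[-\tfrac12\{q(\mathcal A)-q(\mathcal A^*)\}-\tfrac t2(W_{\mathcal A}-W_*)\right].$$

**Lemma 1.** *Fix $\gamma\in(0,1)$, and let $\eta\to0$ with $n^{-1}+N^{-1/2}=o(\eta)$. Suppose $p\log p+\max q-\min q=o(N)$. If $\Omega(1-\gamma)$ and $\Omega(1+\eta)$ tend to zero in probability, then $P[\mathcal A^*\mid\boldsymbol Y]\to1$ in probability.*

*Proof.* (Lemma 1) Given the data, let $T\sim\chi_N^2/(S+W_*)$. By (3), the odds against $\mathcal A^*$ equal $E_T[\Omega(T)]$. By convexity, the range $1-\gamma\le T\le1+\eta$ contributes at most $\Omega(1-\gamma)+\Omega(1+\eta)$.

For $t<1-\gamma$ we have $\Omega(t)\le e^{o_P(N)}$, since $W_*=O_P(N/n)$. As $(S+W_*)/N\to1$, it is likely that this range of $T$ has probability exponentially small in $N$. Its contribution therefore vanishes.

For $t>t_1=1+\eta$ we have $\Omega(t)\le\Omega(t_1)e^{(t-t_1)W_*/2}$. On the likely event $N/S\le t_1$,

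$$E_T[e^{(T-t_1)W_*/2}]=e^{-t_1W_*/2}(1+W_*/S)^{N/2}\le1.\qquad\square$$

The last two proofs share some terminology. Suppose the union of $k$ true cells, denoted $C$, is repartitioned into $l$ new cells, denoted $B$.

- The nonempty intersections $B\cap C$ are *pieces*. Let $r$ be their number.
- In each $B$, select a largest piece by a fixed rule. Its true cell *owns* $B$. The other $u_B$ members of $B$ are *strays*, and $u=\sum u_B$.
- A true cell that owns nothing is an *orphan*. Let $z$ count the orphans. All their members are strays, so $z\le u$.
- Let $x$ be the number of new cells minus the number of owners. Then $l-k=x-z$ and $r\le l+u$.

The repartition changes the within-cell sum of squares by $V-U$. Here $U\sim\chi^2_{\nu(r-k)}$ is the decrease on dividing the true cells into pieces, and $V$ is the increase on joining the pieces into new cells.

Put $D_B=\sum_{i\in B}\|\boldsymbol\mu_i-\bar{\boldsymbol\mu}_B\|^2$ and $D=\sum D_B$. Every member of $B$ has at least $u_B$ members of $B$ outside its own piece, so

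$$D_B=\frac1{2|B|}\sum_{i,j\in B}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2\ge\frac{u_B\Delta^2}2.\tag{9}$$

*Proof.* (Theorem 3) For (i), let $\tau$ be the increment of $q$ from two cells to three. A true partition with cell sizes $p-1$ and $1$ has $2^{p-2}-1$ splits. By (4), consistency requires $\tau\ge2(p-3)\log2$ eventually.

Now let the truth consist of one large cell and two singletons with $|\mu_1-\mu_2|=\Delta$. Merging the singletons gives log odds, relative to the truth, of at least

$$\tau/2-N(Z_1-Z_2)^2/(4S)\ge\epsilon p/4-o_P(p).$$

This contradicts consistency.

For (ii), put $\tau=2p\log2+3\log p$. We apply Lemma 1 with $\eta=1/p$ and $\gamma$ small, and use the terminology above for whole partitions. At most $p^{2u}2^{px}$ partitions have given values of $u$ and $x$: choose the strays, make $x$ splits among the other indices, and assign the strays to cells.

It is likely that $W_*\le2p$ and $\max|\xi_i|\le\log p$. On this event $U\le2p$. Also $V\ge(1-\gamma)D$ for large $p$, because $V$ is given by the pairwise formula in (9) with each $\mu_i$ replaced by the observed mean of its piece. Since $r-k\le u+x$, (7) and (9) bound the expectation of $\Omega(t)$ on this event, for either value of $t$, by

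$$e^2\sum_{u+x\ge1}\left\{p^{5/2}e^{\tau/2-(1-\gamma)^2\Delta^2/4}\right\}^u\left\{2^pp^{1/2}e^{-\tau/2}\right\}^x.$$

Both expressions in braces tend to zero when $\gamma$ is small enough. □

*Proof.* (Theorem 4.i) In this proof $K$ denotes the true number of cells. Put $L=\log p$, $M=\log(K+\sqrt p)$, and $\Lambda=\Lambda_K$. Then

$$L/2\le M\le2L,\qquad M\le\Lambda=M\{1+o(1)\}.$$

After reducing $\epsilon$ and $\Delta$, we may assume $\Delta^2=16(1+\epsilon)M$. By (9), $Mu_B\le D_B/8$.

Fix $\gamma$ to be a sufficiently small multiple of $\epsilon$. Constants in $O(\gamma)$ are absolute, while those in $O(\nu)$ may depend on $\gamma$. The range of $q$ is $O(pL)=o(N)$. By Lemma 1, it suffices to show that $\Omega(t)\to0$ in probability for $t=1-\gamma$ and $t=1+\nu/L$.

*Step 1: reduction to connected defects.* Join a cell of $\mathcal A$ to a true cell whenever they intersect. Call a connected component of this graph a *defect*, unless it is a single unchanged cell. Write $\operatorname{mult}(B)$ for $|B|!$ divided by the product of the factorials of its piece sizes, and define $\operatorname{mult}(C)$ likewise. Give a defect the weight

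$$X=e^{\Lambda(k-l)}\left\{\frac{\prod_B\operatorname{mult}(B)}{\prod_C\operatorname{mult}(C)}\right\}^2e^{t(U-V)/2}.$$

Since $\Lambda_j$ increases with $j$, each term of $\Omega(t)$ is at most the product of the weights of its defects. Hence $\Omega(t)\le\exp(\sum X)-1$, where the sum is over all possible defects. It remains to show that $\sum X\to0$ in probability.

A defect has $u+x\ge1$. Connectedness gives $r\ge k+l-1$, and so

$$k\le u+1,\qquad r\le2u+x+1\le3(u+x).\tag{10}$$

*Step 2: two counting bounds.* Let $\boldsymbol\mu_C$ be the mean of true cell $C$. By comparison of volumes, a ball of radius $(j+1)\Delta$ contains at most $(2j+3)^\nu$ of these means. For every $\boldsymbol v$, therefore,

$$\sum_Ce^{-\nu\|\boldsymbol\mu_C-\boldsymbol v\|^2/\Delta^2}\le\Big\{\sum_{j\ge0}(2j+3)e^{-j^2}\Big\}^\nu\le5^\nu.\tag{11}$$

Next, $\binom ba\ge2^{\min(a,b-a)}$. So for each $\beta>0$ there is $c_\beta\ge1$ with $\sum_{0<a<b}\binom ba^{-\beta}\le c_\beta$ for all $b$. An ordered list of piece sizes arises from exactly $\operatorname{mult}(C)$ ordered divisions of $C$. Writing multinomial coefficients as products of binomial coefficients then gives

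$$\sum_{\text{divisions of }C\text{ into }j\text{ pieces}}\operatorname{mult}(C)^{-1-\beta}\le c_\beta^j/j!.\tag{12}$$

*Step 3: two exceptional types.* The first type has $k=1$ and $l=2$. Take $s'=1-2\nu/L$, which eventually exceeds $3/4$. Since $s't\le1-\nu/L$, (12) shows that the sum of $E[X^{s'}]$ over this type is at most

$$c_{1/2}^2Ke^{-s'\Lambda}(L/\nu)^{\nu/2}\le c_{1/2}^2\{e^4(\nu/L)^{1/4}\}^\nu\to0.$$

As $(\sum X)^{s'}\le\sum X^{s'}$, these defects are negligible.

The second type merges a singleton $C$ with a cell $C'$ to form one cell of size less than $1/\gamma$. Here $U=0$, and $V$ is noncentral $\chi^2_\nu$ with noncentrality $D\ge\|\boldsymbol\mu_C-\boldsymbol\mu_{C'}\|^2/2$. Thus $E[e^{-tV/2}]\le e^{-(1-\gamma)D/4}$. By (11), the sum of $E[X]$ over this type is at most

$$\gamma^{-2}Ke^\Lambda(5e)^\nu e^{-(1-\gamma)\Delta^2/8}\le\exp[2M\{1-(1-\gamma)(1+\epsilon)+o(1)\}]\to0.$$

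*Step 4: a fractional moment for the other defects.* Call a new cell *lopsided* if $0<u_B\le\gamma|B|$, and *mixed* if $u_B>\gamma|B|$. Call an orphan *absorbed* if it has at most $1/\gamma$ members and they all lie in lopsided cells. Let $z_2$ count the absorbed cells with at least two members.

Let $\mathcal E$ be the event that $W(C)\le2(1+\gamma)M$ for every true cell of size at most $1/\gamma$. It is likely, because it concerns at most $e^M$ chi-squared variables, each with $o(M)$ degrees of freedom.

Put $s=1/2+\gamma$ and $h=st=1/2+O(\gamma)$. For a piece $f$ with true mean $\boldsymbol\mu_f$, let $\boldsymbol\zeta_f=|f|^{1/2}(\bar{\boldsymbol Z}_f-\boldsymbol\mu_f)$. These vectors are independent and standard normal. On $\mathcal E$,

$$U\le2(1+\gamma)Mz_2+\sum_{f\text{ not in an absorbed cell}}\|\boldsymbol\zeta_f\|^2.$$

Moreover,

$$V=\sum_B\min_{\boldsymbol v}\sum_{f\subset B}\big\|\boldsymbol\zeta_f-|f|^{1/2}(\boldsymbol v-\boldsymbol\mu_f)\big\|^2.$$

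Set $b_f=1$ for pieces of absorbed cells and $b_f=1-h$ for the others. The quadratic polynomial $F=\sum b_f\|\boldsymbol\zeta_f\|^2+hV$ has Hessian at least $2(1-h)\boldsymbol I$. Gaussian integration gives

$$E[e^{h(U-V)/2};\mathcal E]\le e^{h(1+\gamma)Mz_2}(1-h)^{-\nu r/2}e^{-\min F/2}.$$

Minimizing first over $\boldsymbol\zeta_f$ leaves the coefficient $b_fh/(b_f+h)$ on $|f|\,\|\boldsymbol\mu_f-\boldsymbol v\|^2$. Consequently $\min F/2\ge\{1-O(\gamma)\}\sum_B\Psi_B$, where

$$\Psi_B=\min_{\boldsymbol v}\sum_{i\in B}\kappa_i\|\boldsymbol\mu_i-\boldsymbol v\|^2,$$

with $\kappa_i=1/6$ on absorbed cells and $\kappa_i=1/8$ elsewhere. Note that $D_B/8\le\Psi_B\le D_B/6$, that $z_2\le z\le u$, and that $\log\operatorname{mult}(B)\le u_B\log|B|\le D_B/4$. It follows that

$$\begin{aligned}\log E[X^s;\mathcal E]\le{}&-2s\sum_C\log\operatorname{mult}(C)-sMx+\tfrac12M(z+z_2)\\&+\sum_B\{\log\operatorname{mult}(B)-\Psi_B\}+O(\gamma)D+O(\nu)r.\end{aligned}\tag{13}$$

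*Step 5: the contribution of each new cell.* Write $\Psi_B'=\Psi_B/(1+\epsilon)$, so that $\Psi_B\ge\Psi_B'+\epsilon D_B/16$. Cells without strays contribute nothing to the sum over $B$.

Suppose $B$ is mixed. By (11), the numbers $\alpha_f=5^{-\nu}\exp(-\nu\|\boldsymbol\mu_f-\bar{\boldsymbol\mu}_B\|^2/\Delta^2)$, for $f\subset B$, sum to at most one. The multinomial theorem gives $\operatorname{mult}(B)\prod_f\alpha_f^{|f|}\le1$. Since $|B|<u_B/\gamma$ and $\nu=o(M)$, for large $p$

$$\log\operatorname{mult}(B)\le\nu D_B/\Delta^2+|B|\nu\log5\le\gamma D_B.$$

Also $\Psi_B'\ge Mu_B$ by (9). Thus

$$\log\operatorname{mult}(B)-\Psi_B'\le-Mu_B+\gamma D_B.\tag{14}$$

Suppose $B$ is lopsided, with $a_B$ members from absorbed cells. Its largest piece carries at least a fraction $1-2\gamma$ of $\sum_{i\in B}\kappa_i$. In the identity

$$\Psi_B=\Big(\sum_i\kappa_i\Big)^{-1}\sum_{i<j}\kappa_i\kappa_j\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2,$$

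keep only the pairs that join this piece to a stray. This gives $\Psi_B'\ge(1-2\gamma)M(2u_B+2a_B/3)$. Since $u_B\log|B|\le2Mu_B+\log(|B|/p)$,

$$\log\operatorname{mult}(B)-\Psi_B'\le\log(|B|/p)-\tfrac23Ma_B+O(\gamma)D_B.\tag{15}$$

Let $u'$ count the strays in mixed cells, and let $z'\le u'$ count the orphans with a member in a mixed cell. Every other orphan is absorbed or has more than $1/\gamma$ members. An absorbed cell contributes at most its size to $z+z_2$. Hence $z+z_2\le z'+\sum a_B+\gamma u$. Combining (13), (14), and (15), with $\gamma$ small enough, yields

$$E[X^s;\mathcal E]\le\omega\,\exp\{-\gamma Mx-\epsilon D/32+O(\nu)r\}\prod_C\operatorname{mult}(C)^{-1-2\gamma},\tag{16}$$

where

$$\omega=e^{-M(x+2u'-z')/2}\prod_{B\text{ lopsided}}\frac{|B|}p.$$

Put $\omega_C=e^{-M}+2|C|/p$, so that $\sum_C\omega_C\le3$. We claim that $\omega\le\omega_{C_0}$ for some true cell $C_0$ of the defect, which we call its root. If there is a lopsided cell, its owner serves. Otherwise $u'=u$ and $z'=z$. Then $x+2u-z\ge2$ unless $(x,u,z)$ is $(1,0,0)$ or $(0,1,1)$. By (10) and $l-k=x-z$, those two cases are the types removed in Step 3. This proves the claim.

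For large $p$, $\epsilon D/64$ is at least as large as both $\gamma Mu$ and $12\nu D/\Delta^2$. So (10) and (16) give

$$E[X^s;\mathcal E]\le\omega_{C_0}\,e^{\{O(\nu)-\gamma M/3\}r}\left[e^{-12\nu D/\Delta^2}\prod_C\operatorname{mult}(C)^{-1-2\gamma}\right].\tag{17}$$

*Step 6: summation.* Fix $C_0$ and $r$. We show that the bracket in (17) sums to at most $e^{O(\nu)r}$.

Order the true cells, and within each new cell link every piece to the next one. Give a link from $C$ to $C'$ the weight $g=\exp(-\nu\|\boldsymbol\mu_C-\boldsymbol\mu_{C'}\|^2/\Delta^2)$. The squared lengths of the links in $B$ sum to at most $4D_B$, so $e^{-12\nu D/\Delta^2}\le\prod_{\text{links}}g^3$. A defect is determined by the following choices.

1. The number $k$ and the ordered list of piece counts $j_C$. There are at most $2^r$ choices.
2. The set of true cells. The links connect them, so a walk of $2(k-1)$ steps from $C_0$ around a spanning tree visits exactly these cells. The factor $\prod g^2$ is at most the product of the weights along this walk. By (11), these products sum to at most $5^{2\nu r}$.
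3. The division of each $C$ into $j_C$ pieces. By (12), the factors $\operatorname{mult}(C)^{-1-2\gamma}$ sum to at most $c_{2\gamma}^r/\prod j_C!$.
4. For each piece, the true cell to which it links, if any. The remaining factor $\prod g$ sums to at most $(1+5^\nu)^r$.
5. The piece at which each link ends. No piece receives two links, so there are at most $\prod j_C!$ choices.

The factorials cancel, and the product of the bounds is $e^{O(\nu)r}$. Summing over the nonexceptional defects gives

$$E\Big[\big(\textstyle\sum X\big)^s;\mathcal E\Big]\le\sum E[X^s;\mathcal E]\le3\sum_{r\ge2}e^{\{O(\nu)-\gamma M/3\}r}\to0,$$

because $\nu=o(M)$. Together with Step 3, this completes the proof. □

*Proof.* (Theorem 4.ii) The classes shrink as $\Delta$ grows, so assume $\Delta^2=(1-\epsilon)\Delta_K^2$. Place all means on one coordinate axis, and let $\Phi$ be the standard normal distribution function.

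If $K\le\sqrt p$, let the $\mu_i$ be independent and uniform on $\{0,\Delta\}$. The Bayes rule recovers all of them with probability $\Phi(\Delta/2)^p$. The partition determines them up to an interchange, so its probability of recovery is at most $2\Phi(\Delta/2)^p$. This tends to zero, since $p\Phi(-\Delta/2)=p^{\epsilon-o(1)}$.

If $K>\sqrt p$, form $J=\lfloor(K-1)/2\rfloor$ disjoint pairs and put all other means at zero. Independently and with equal probabilities, give pair $j$ either the means $(2j\Delta,2j\Delta)$ or the means $(2j\Delta-\Delta/2,\,2j\Delta+\Delta/2)$. Every configuration lies in $\Theta(K,\Delta)$, and the partition determines all $J$ choices. The two possibilities for a pair are at distance $\Delta/\sqrt2$, so the probability of recovery is at most $\Phi(\Delta/\sqrt8)^J$. This tends to zero, since $J\Phi(-\Delta/\sqrt8)=K^{\epsilon-o(1)}$. □
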